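# THE NUMBER OF MODES OF THE STUDENT LOCATION-SCALE LIKELIHOOD WITH LESS THAN ONE DEGREE OF FREEDOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood equations for the location and scale of a univariate $t$ distribution with known degrees of freedom $\nu$ may have several solutions when $\nu<1$. We determine how many. For fixed $0<\nu<1$, the largest number of solutions in a sample of size $n$ and the largest number of local maxima both have exact order $\min\{n^{3/8},\log(n/\|\kappa n\|)\}$, where $\kappa=\nu/(1+\nu)$ and $\|\cdot\|$ is the distance to the nearest integer. Thus with half a degree of freedom the order is $n^{3/8}$ when $n$ is divisible by three, and $\log n$ otherwise. For independent observations from a fixed continuous distribution, the number of solutions is bounded outside an event of exponentially small probability.

*Key words and phrases:* Equal-weight quadrature, intensity, location-scale model, multiple roots, Schwarz function, $t$ distribution.

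## 1. Introduction

Let $X_1,\dots,X_n$ be real observations and let $\nu>0$ be known. The Student estimator of location and scale minimises the contrast

$$n\log\sigma+\frac{\nu+1}{2}\sum_{i=1}^n\log\Big\{1+\frac{(X_i-\mu)^2}{\nu\sigma^2}\Big\}.\tag{1.1}$$

When $\nu\ge1$, $n\ge3$ and there are no ties, (1.1) has exactly one stationary point; see Copas (1975) and Kent and Tyler (1991). Jensen and Wood (1998) use this fact in their large deviation theory for minimum contrast estimators. They set aside the case of tails heavier than the Cauchy, which is $\nu<1/2$ in their parametrisation and $\nu<1$ in ours. It is in this case that the choice between roots, and the distinction between the density of the estimator and the intensity of local minima, arise for (1.1).

We consider two questions for fixed $0<\nu<1$.

(a) How many local minima, and how many stationary points, can (1.1) have?

(b) How many does it have for a random sample?

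The main result is the answer to (a), up to constant factors. The number is unbounded, and its order depends on the arithmetic of $n$ and $\nu$.

Gabrielsen (1982) and Kent and Tyler (1991) observed that uniqueness fails when $\nu<1$; see also Dudley *et al.* (2009). We know of no earlier result on whether the number of modes stays bounded as $n$ grows. The problem with known scale is quite different, since each isolated observation then produces a mode of its own. Reeds (1985) found the limiting distribution of the number of false modes in the Cauchy location model.

We use the complex parameter of McCullagh (1996), and write the likelihood equations as $S(z)=\bar z$ with $S$ rational. Okamura and Otobe (2021) did this for $\nu=1$, and recovered Copas's theorem by applying the Schwarz lemma to $S\circ S$. Equations of this form also describe gravitational lenses. Khavinson and Neumann (2006) showed that they have at most $5n-5$ solutions when $S$ has degree $n\ge2$, which gives a linear bound in (a).

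The true order is much smaller, for the following reason. A sample with many modes must be extremely close to a distribution whose likelihood is constant along a curve. Such a distribution has two atoms of mass exactly $\kappa=\nu/(1+\nu)$, which a sample can match only to within $\|\kappa n\|/n$. In the extremal case it also has a continuous part whose density vanishes like a cube root at its edges, and $n$ equally weighted points can match about $n^{3/8}$ moments of such a density.

Section 2 contains the notation and the main results. The upper bound in (a) is proved in Section 3 and the lower bound in Section 4. Section 5 deals with (b).

## 2. Main results

### 2.1 *Framework and notation*

Fix $0<\nu<1$ and put $\kappa=\nu/(1+\nu)$ and $\gamma=1-2\kappa\in(0,1)$. The parameter is the point $z=\mu+iy$ of the upper half-plane $\mathbb H$, where $y=\sigma\sqrt\nu$. Throughout, $y$ denotes $\operatorname{Im}z$. We identify a sample with its empirical distribution $P$. Up to an additive constant, the log-likelihood is $n(1+\nu)\ell(z)$, where

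$$\ell(z)=\kappa\log y-\int\log|z-x|\,dP(x).$$

To accommodate limits of samples, let $P$ be any non-zero measure of mass at most one, and define

$$G(z)=\int\frac{dP(x)}{z-x},\qquad S(z)=z-\frac{2\kappa}{G(z)},\qquad \Delta(z)=S(S(z))-z .$$

We call $z\in\mathbb H$ a *root* of $P$ if

$$yG(z)=-i\kappa,\qquad\text{equivalently}\qquad S(z)=\bar z.\tag{2.1}$$

For a sample these are the likelihood equations. The function $\Delta$ is holomorphic on $U=\{z\in\mathbb H:\operatorname{Im}S(z)<0\}$. Every root lies in $U$ and is a zero of $\Delta$. The imaginary part of (2.1) reads

$$\int\frac{y^2}{(\mu-x)^2+y^2}\,dP(x)=\kappa.\tag{2.2}$$

Hence each vertical line contains at most one root, unless $P$ has the form $\kappa\delta_a$.

Roots are equivariant under changes of location and scale. Convergence of measures will mean vague convergence. If the limit is non-zero, this implies locally uniform convergence of $G$ and $S$ off the real line, and of $\Delta$ on the set $U$ of the limit.

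For a sample, $G$ has one zero $t_j$ between each two consecutive distinct observations, and

$$S(z)=\gamma z+s_0+\sum_j\frac{\rho_j}{z-t_j},\qquad \rho_j=\frac{2\kappa}{|G'(t_j)|},\quad s_0\in\mathbb R.\tag{2.3}$$

Writing $J(z)=\sum_j\rho_j|z-t_j|^{-2}-\gamma$, we have

$$\operatorname{Im}S(z)=-yJ(z),\qquad S'(x)=-J(x)\quad(x\in\mathbb R).$$

The rational function $\Delta$ has degree at most $n^2$, and $\Delta(z)/z\to\gamma^2-1\neq 0$ at infinity. So there are at most $n^2$ roots.

If $t_j$ lies between the consecutive observations $x<x'$, then

$$\rho_j\ge\kappa(x'-x)^2/(4n).\tag{2.4}$$

Indeed, the sums of $|X_i-t_j|^{-1}$ over the observations on the two sides of $t_j$ are equal, and their common value $\Sigma$ is at most $2n/(x'-x)$. Now use $|G'(t_j)|\le2\Sigma^2/n$.

The letters $c$ and $C$ denote positive constants which may change from line to line, and $A\asymp A'$ means $cA'\le A\le CA'$. Constants depend only on $\nu$, except that in an argument about a sequence of samples they may depend on the sequence.

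### 2.2 *Main results*

Let $M(n)$ and $N(n)$ be the largest number of local maxima of the likelihood and the largest number of roots, respectively, over all samples of size $n$. Put

$$b_n=\min\Big\{n^{3/8},\ \log\frac{n}{\|\kappa n\|}\Big\},$$

where the logarithm is $+\infty$ if $\kappa n$ is an integer.

**THEOREM 2.1.** *For each $0<\nu<1$ there are positive constants $c$, $C$ and $n_0$ such that*

$$c\,b_n\le M(n)\le N(n)\le C\,b_n\qquad\text{for all } n\ge n_0.$$

*Moreover, there are at least $cb_n$ local maxima for every sample in a non-empty open subset of $\mathbb R^n$.*

*Remark* 2.1. If $\kappa$ is rational, with denominator $j$ in lowest terms, the order is $n^{3/8}$ when $j$ divides $n$ and $\log n$ otherwise. If $\kappa$ is irrational and not a Liouville number, then $\|\kappa n\|$ is bounded below by a negative power of $n$ and the order is $\log n$. This covers almost every $\nu$.

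*Remark* 2.2. The lower bound does not depend on ties. It is attained with positive probability under any everywhere positive density.

Following Jensen and Wood (1998), we say that a sequence of events *has ESP* if their probabilities are $O(e^{-\rho n})$ for some $\rho>0$.

**THEOREM 2.2.** *Let $0<\nu<1$, and let the $X_i$ be IID from a distribution $P$ without atoms. There is a constant $K_0=K_0(P,\nu)$ such that the event of more than $K_0$ roots has ESP, and the expected number of roots is bounded in $n$.*

*If $P$ has a symmetric unimodal density then, outside an event which has ESP, there is exactly one root and it is a local maximum. In this case the intensity measure of the local maxima has total mass $1+O(e^{-\rho n})$ for some $\rho>0$.*

## 3. The upper bound

We use two classical facts.

(F1) If a holomorphic function on a domain is locally bounded, and is at most $e^{-L}$ in modulus on a given disc, then it is at most $Ce^{-cL}$ on any compact subset. The constants depend only on the sets and the local bounds. This is the two-constants theorem (Ransford (1995), Section 4.3).

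(F2) Let $s(z)=\sum\rho_j/(z-t_j)$ with $\rho_j>0$ and $t_j$ real. The set of real $x$ such that $|s|$ exceeds $\lambda$ somewhere in the cone $|\operatorname{Re}z-x|\le|y|$ has Lebesgue measure at most $C\sum\rho_j/\lambda$. This is the weak-type maximal inequality (Garnett (1981), Chapters I and III).

### 3.1 *Some intermediate results*

Let $B$ be the disc $|z-i/10|\le1/20$, and put

$$d(P)=\max_{|z-2i|\le1}|G(z)-\kappa/z|.$$

Then $d(P_k)\to0$ if and only if $P_k\to\kappa\delta_0$.

**PROPOSITION 3.1.** *Let $\epsilon_0>0$ be sufficiently small, and let $P$ be a sample of size $n$ with $d(P)\le\epsilon_0$. Then $J\ge1/2$ on $|z|\le3$, and the following hold.*

(i) *There is an $r\in[1,2]$ with $\Theta=\sup_{|z|=r}|y\Delta(z)|\le C$ such that, if $P$ has $K$ roots in $|z|\le1/5$, then $\max_B|\Delta|\le C\Theta4^{-K}$.*

(ii) *Suppose that $\max_B|\Delta|\le e^{-L}$, where $L\ge C\log(2n)$. Then the observations in $[-1/5,1/5]$ have range at most $e^{-cL}$, and their mass $m$ satisfies $|m-\kappa|\le e^{-cL}$. If they are all replaced by one of them, $a$ say, then for the new sample $S$ and $\Delta$ are holomorphic on $|z-a|\le1/10$, and $|\Delta|\le e^{-cL}$ there.*

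We fix such an $\epsilon_0<\kappa$, so small that no measure with $d(P)\le\epsilon_0$ has an atom of mass $\kappa$ in $1/10\le|x|\le6$.

**PROPOSITION 3.2.** *Let $P$ be a non-zero measure of mass at most one, not of the form $\kappa\delta_a$. Suppose that $\Delta\equiv0$ on a component $U_0$ of $U$. Suppose also that $U_0$ contains either a root, or the upper half of a disc centred at an isolated atom of mass $\kappa$. Then $U_0$ contains an arc of roots joining two distinct real points, each of which is an atom of mass $\kappa$.*

**PROPOSITION 3.3.** *Let $P_k$ be samples with $K_k\to\infty$ roots. After passing to a subsequence and changing the location and scale of each sample, $P_k$ converges to a non-zero measure not of the form $\kappa\delta_a$, and one of the following holds for all $k$:*

(I) *a fixed compact subset of $\mathbb H$ contains at least $cK_k$ roots of $P_k$;*

(II) *$d(P_k)\le\epsilon_0$, and the disc $|z|\le1/5$ contains at least $cK_k$ roots of $P_k$.*

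**PROPOSITION 3.4.** *Let samples $P_k$ of sizes $n_k$ converge to a measure with at least two atoms. Suppose that $P_k(\{0\})\to\kappa$, and that a fixed bounded interval has $P_k$-mass at least $2\kappa+1/(2n_k)$. Suppose also that, on a fixed disc centred at $0$, $S_k$ and $\Delta_k$ are holomorphic and $|\Delta_k|\le e^{-L_k}$ with $L_k>0$. Then $L_k=O(n_k^{3/8})$.*

### 3.2 *Proof of Proposition* 3.1

We start with a positivity argument familiar from rational interpolation of Markov functions.

**LEMMA 3.1.** *Let $1\le r\le2$, and let $f$ be meromorphic near $|z|\le r$ with $|f|\le\Theta$ on $|z|=r$. Suppose that its poles $\tau_j$ in the disc are real and simple, with residues $\alpha_j>0$. If $f$ vanishes at $K$ conjugate pairs of non-real points of $|z|\le1/5$, counted with multiplicity, then*

$$\sum_{|\tau_j|\le1/5}\alpha_j\le2\Theta4^{-K},\qquad\max_B|f|\le C\Theta4^{-K}.$$

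PROOF. Let $q$ be the monic polynomial with these $2K$ zeros. It is positive on $\mathbb R$. Integrating over $|\xi|=r$ gives

$$\sum_j\frac{\alpha_j}{q(\tau_j)}=\frac1{2\pi i}\oint\frac fq\,d\xi,\qquad
\frac{f(z)}{q(z)}=\frac1{2\pi i}\oint\frac{f(\xi)\,d\xi}{q(\xi)(\xi-z)}+\sum_j\frac{\alpha_j}{q(\tau_j)(z-\tau_j)}.$$

Both claims follow, since $|q|\ge(4/5)^{2K}$ on the circle and $|q|\le(2/5)^{2K}$ on $|z|\le1/5$. □

*Step 1: two good circles.* If $d(P)\to0$ along a sequence of samples, then $S(z)\to-z$ and $J\to1$ locally uniformly off the real line. The poles in $[\mu-y,\mu+y]$ have total residue at most $2y^2\{J(\mu+iy)+\gamma\}$. Covering $[-20,20]$ by $O(1/y)$ such intervals, with $y$ small, shows that the total residue in $[-20,20]$ tends to zero.

Let $s$ be the part of the sum in (2.3) with $|t_j|\le20$. Then $S-s$ has bounded derivative on $|z|\le15$, so it tends to $-z$ uniformly on $|z|\le10$. Note that $J$ is decreasing in $|y|$, and that the circle $|z|=r$ is covered by the cones in (F2) with vertices $\pm r$. So if $\epsilon_0$ is small, $J\ge1/2$ on $|z|\le3$, and there are $r\in[1,2]$ and $R\in[8,9]$ such that

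$$|S(z)+z|\le1/100\qquad\text{on } |z|=r,\text{ on }|z|=R\text{ and on }B.\tag{3.1}$$

For $|z|=r$, the point $w=S(z)$ has $|w|\le3$ and $|\operatorname{Im}w|\ge|y|/2$, so $|S(w)|\le C/|y|$. Hence $\Theta\le C$.

*Step 2: making the residues positive.* The residues of $\Delta$ have both signs, so we introduce a correcting factor. For $|z|\le3$ and $|\xi|=R$, the quotient $\{z-S(\xi)\}/\xi$ is within $1/2$ of $1$. For $|w|<R$ define

$$E(z,w)=\exp\Big\{-\frac1{2\pi i}\oint_{|\xi|=R}\log\frac{z-S(\xi)}{\xi}\,\frac{d\xi}{\xi-w}\Big\}.$$

This function is holomorphic, is positive for real $z$ and $w$, and satisfies $|E|\asymp1$ for $|w|\le3$.

By the argument principle, $z-S(w)$ has one more zero than it has poles in $|w|<R$. Let $T(z,w)$ be the quotient of the monic polynomials in $w$ with these zeros and poles. Since $\log(T/w)$ is holomorphic outside the disc and vanishes at infinity, Cauchy's formula gives $T=\{z-S(w)\}E$. Therefore

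$$T(z,w)=w-A(z)-\sum_{|t_j|<R}\frac{\rho_jE(z,t_j)}{w-t_j}$$

with $A$ holomorphic.

Put $f(z)=(r^2-z^2)T(z,S(z))$. At a pole $t_j\in(-r,r)$ of $S$, its residue is $(r^2-t_j^2)\rho_j$. Its other poles in the disc are points $\tau$ with $S(\tau)=t_j$. These are real and simple because $J>0$, and the residues are $(r^2-\tau^2)\rho_jE(\tau,t_j)/J(\tau)>0$. The first factor removes any pole at $\pm r$. Wherever $|S(z)|\le3$,

$$f(z)=-(r^2-z^2)E(z,S(z))\Delta(z).$$

So $|f|\le C\Theta$ on $|z|=r$, $|f|\asymp|\Delta|$ on $B$, and $f$ vanishes at the roots in $|z|\le1/5$ and at their conjugates. Lemma 3.1 now gives (i).

*Step 3: proof of* (ii). Let $p$ be the polynomial of degree less than $2K$ which interpolates $f$ to order $K$ at $\pm i/10$. Hermite's formula, with integration round $B$ and its reflection, gives $|p|\le C^{K+1}e^{-L}$ on $|z|\le2$. Take $K=\lfloor cL\rfloor$ with $c$ small, and apply Lemma 3.1 to $f-p$. This yields

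$$\sum_{|t_j|\le1/5}\rho_j\le Ce^{-cL}.$$

By (2.4) and the Cauchy–Schwarz inequality, the observations in $[-1/5,1/5]$ have range at most $Cne^{-cL/2}$. The factor $Cn$ is absorbed because $L\ge C\log(2n)$.

Let an asterisk denote the new sample. Then $G^*(z)=m/(z-a)+g(z)$. By the choice of $\epsilon_0$ and of the constant in the condition on $L$, we can make $m-\kappa$, $a$ and $\max_{|z|\le0.19}|g|$ as small as we wish. So $S^*$ is holomorphic with $|S^*(z)+z|\le0.01$ on $|z|\le0.19$, and $\Delta^*$ is holomorphic and bounded on $|z|\le0.18$.

By (3.1) and the bound on the range, $|\Delta^*-\Delta|\le Ce^{-cL}$ on $B$. Hence $|\Delta^*|\le Ce^{-cL}$ on $|z|\le0.15$, by (F1). Finally, $S^*(a)=a$ and

$$(\Delta^*)'(a)=(1-2\kappa/m)^2-1=4\kappa(\kappa-m)/m^2,$$

which bounds $|m-\kappa|$. □

### 3.3 *Proof of Proposition* 3.2

Let $z_0$ be a root in $U_0$, or the isolated atom. In both cases $S(z_0)=\bar z_0$ and $\Delta\equiv0$ near $z_0$, so $|S'(z_0)|=1$. Choose $\alpha$ with $\alpha^2=S'(z_0)$. Then $h(z)=\alpha z+\bar\alpha S(z)$ is a local coordinate, and $h(\overline{S(z)})=\overline{h(z)}$. Near $z_0$, the solutions of $S(z)=\bar z$ therefore form the analytic arc on which $h$ is real. At the atom $S'=-1$ and this arc is perpendicular to $\mathbb R$, so $U_0$ contains a root in either case.

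The roots in $U_0$ thus form a non-empty one-dimensional manifold. It is closed in $\mathbb H$, because all roots lie in $U$. Since each vertical line contains at most one root, a component is a graph over an open interval of values of $\mu$. At both ends it leaves every compact subset of $\mathbb H$.

Let roots $z$ tend to $a\in\mathbb R\cup\{\infty\}$. If $a$ is finite, put $m=P(\{a\})$ and $\theta=\arg(z-a)$. Otherwise put $m=P(\mathbb R)$ and $\theta=\arg z$. By dominated convergence,

$$yG(z)-me^{-i\theta}\sin\theta\to0.$$

As $yG(z)=-i\kappa$, we obtain $\theta\to\pi/2$ and $m=\kappa$. If $a=\infty$, then (2.2) forces $P=\kappa\delta_\mu$, which is excluded. So both ends of the interval are finite, and they are atoms of mass $\kappa$. □

### 3.4 *Proof of Proposition* 3.3

Fix a small $\epsilon>0$. For each sample choose a set $Q$ of at most $1/\epsilon$ quantiles such that every component of $\mathbb R\setminus Q$ has mass at most $\epsilon$. Let $R_0=(2/\kappa)^{1/2}$. At a root, (2.2) shows that the interval $|x-\mu|\le R_0y$ has mass at least $\kappa/2$, so it meets $Q$. After a translation, $0\in Q$ and at least $\epsilon K_k$ roots satisfy $|\mu|\le R_0y$.

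Let $0=d_0<\dots<d_l$ be the moduli of the points of $Q$, and let $d_{l+1}=\infty$. Each of these roots satisfies one of the boundedly many conditions

$$\epsilon d_i\le y\le d_i/\epsilon\quad(1\le i\le l),\qquad d_i/\epsilon<y<\epsilon d_{i+1}\quad(0\le i\le l).$$

Keep $cK_k$ roots which satisfy the same condition. Along a subsequence, that condition is always of the same kind.

For the first kind, rescale so that $d_i=1$ and pass to a convergent subsequence. Then (I) holds, and the limit is non-zero by (2.1). We are done unless the limit is $\kappa\delta_a$. In that case a translation and a fixed contraction give (II).

For the second kind, rescale so that the highest retained root $z$ has $y=1$. The observations with $|x|\le d_i<\epsilon$ have some mass $m$. Those with $d_i<|x|<d_{i+1}$ have mass at most $2\epsilon$, and the rest have $|x|>1/\epsilon$. So (2.1) gives $-i\kappa=m/z+O(\epsilon)$. Multiplying by $z$ and taking real parts, we find $m=\kappa+O(\epsilon)$. Now multiply the sample by $\sqrt\epsilon$. Then $d(P_k)$ and the moduli of the retained roots are $O(\sqrt\epsilon)$, which gives (II).

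It remains to arrange the limit in case (II). Multiply each sample by the smallest factor in $(0,1]$ for which $d\le\epsilon_0$. This factor exists because $d(\delta_0)=1-\kappa>\epsilon_0$, and (II) is preserved. Pass to a convergent subsequence. The limit is non-zero since $d(0)=\kappa>\epsilon_0$. If it were $\kappa\delta_a$, a further fixed contraction would give $d<\epsilon_0$ for large $k$, contrary to minimality. □

### 3.5 *Proof of Proposition* 3.4

We may assume that $L_k\to\infty$, and we drop the index $k$. We shall define a length $u$ and prove that

$$L\sqrt u\le C\qquad\text{and}\qquad u\ge cn^{-3/4}.\tag{3.2}$$

*Step 1: definition of $u$.* We have $S(0)=0$, $J(0)=2\kappa/P(\{0\})-1\to1$, and $|t_j|\ge c$ for all $j$. Also

$$\sum_j\rho_jt_j^{-4}\ge c.\tag{3.3}$$

Otherwise $S'''\to0$ on $\mathbb H$ along a subsequence. The limit of $1/G$ would then be a polynomial mapping $\mathbb H$ into itself, hence affine, and the limiting measure would be a single atom.

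Reflecting the sample if necessary, assume that $J'(0)=2\sum\rho_jt_j^{-3}\ge0$. Then there is a smallest positive pole $t^+$, and $t^+\le C$ because

$$c\le\sum_j\rho_j|t_j|^{-3}\le2\sum_{t_j>0}\rho_jt_j^{-3}\le C/t^+.$$

By convexity $J\ge3/4$ on $[0,t^+)$, where $S$ decreases from $0$ to $-\infty$. If there is a largest negative pole $t^-$, define $x_*\in(0,t^+)$ by $S(x_*)=t^-$. Otherwise put $x_*=t^+$. Then $x_*\asymp1$, and $x_*$ is the first positive pole of $\Delta$.

If $z$ is within $r$ of $x\in[0,x_*]$ and $x'=\max(x-r,0)$, then $|z-t_j|\le(1+Cr)|x'-t_j|$ for all $j$. So for a small fixed $r$, $J\ge1/2$ on the $r$-neighbourhood of $[0,x_*]$. Let $V$ be this neighbourhood with $[x_*,\infty)$ removed. Then $\Delta$ is holomorphic on $V$.

For real $x,t$ and non-real $z$,

$$\frac{|x-t|}{|z-t|}\le\frac{2|z-x|}{|y|},\qquad\text{and hence}\qquad|S(z)-S(x)|\le2\{J(x)+2\gamma\}\frac{|z-x|^2}{|y|}.\tag{3.4}$$

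Applying this twice with $x=0$ gives $|\Delta|\le C|y|^{-3}$ on $V$. As $|\Delta|^{1/4}$ is subharmonic and $|y|^{-3/4}$ is locally integrable, $\Delta$ is locally bounded on $V$, uniformly in $k$. By (F1), for each fixed $\delta>0$,

$$|\Delta'|\le Ce^{-cL}\quad\text{at points of }V\text{ at distance at least }\delta\text{ from }\partial V.\tag{3.5}$$

Let $x_0=x_*-u$ be the first point of $[0,x_*)$ at which $|\Delta'|=1/2$. By (3.5), $u\to0$. By the chain rule,

$$1/2\le J(x)J(S(x))\le3/2\qquad(0\le x\le x_0).\tag{3.6}$$

Put $\lambda=J(x_0)$ and $v=\lambda u$. No pole of $S$ is closer than $u$ to $[x_0-u,x_0]$, so $J\asymp\lambda$ on this interval. Its image under $S$ is an interval $I$ of length $\asymp v$, which contains no pole and on which $0<J\le C/\lambda$. Let $w_0=S(x_0)$ be its left end and $w_1=S(x_1)$ its midpoint, with $x_1\in[x_0-u,x_0]$. On $I$ we have $J''(w)=6\sum\rho_j(w-t_j)^{-4}\ge J''(w_1)/16$. Taking first and second differences of the convex function $J$ therefore gives

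$$0<J(w_1)\le\frac C\lambda,\qquad|J'(w_1)|\le\frac C{\lambda v},\qquad J''(w_1)\le\frac C{\lambda v^2}.\tag{3.7}$$

*Step 2: the first inequality in* (3.2). For non-real $z\in V$ put $w=S(z)$ and

$$D=|z-x_*|+u,\qquad\Lambda=\frac{D^2}{u|y|}\ge\max\Big(1,\frac u{|y|}\Big).$$

By (3.4), $|w-w_1|\le Cv\Lambda$. Since $|z-t_j|\le3(D/u)|x_1-t_j|$ and $J(z)\ge\{J(z)+\gamma\}/3$, we also have $|\operatorname{Im}w|\ge cv/\Lambda$. So (3.4) gives $|w_1-t_j|\le C\Lambda^2|w-t_j|$. With $h=w-w_1$,

$$S(w)-S(w_1)=-J(w_1)h-\tfrac12J'(w_1)h^2-h^3\sum_j\frac{\rho_j}{(w_1-t_j)^3(w-t_j)}.$$

By (3.7), this is at most $Cu\Lambda^5$ in modulus. Cauchy's estimate on a disc of radius $|y|/2$ now gives

$$|\Delta'(z)|\le C\Lambda^6\qquad(|z-x_*|\le r/2).$$

The map $z=x_*-(\omega+\sqrt u/2)^2$ sends the half-disc $\operatorname{Re}\omega\ge0$, $|\omega|\le\sqrt r/2$ into $V\cap\{|z-x_*|\le r/2\}$, and sends $\sqrt u/2$ to $x_0$. We bound $\log|\Delta'(x_0)|$ by the integral of $\log|\Delta'|$ against the harmonic measure of the half-disc at $\sqrt u/2$.

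On the diameter, write $\omega=i\tau\sqrt u$. Then $\Lambda=(5/4+\tau^2)^2/|\tau|$, and harmonic measure is dominated by a fixed Cauchy distribution in $\tau$. The contribution is at most $C$.

The circular arcs with $|\arg\omega|\ge\pi/4$ have harmonic measure $O(\sqrt u)$, and $\Lambda\le Cu^{-3/2}$ on them. They also contribute at most $C$.

The remaining arc has harmonic measure at least $c\sqrt u$, and (3.5) applies on it. Hence $\log(1/2)\le C-cL\sqrt u$, as required.

*Step 3: the size of $w_0$.* Put $W=|w_0|\ge c$. We claim that

$$W\le C\sqrt n,\tag{3.8}$$

and in proving this we may suppose that $W$ is large. For real $\xi$,

$$G(\xi)=\frac{2\kappa}{\xi-S(\xi)},\qquad-G'(\xi)=\int\frac{dP(x)}{(\xi-x)^2}=\frac{2\kappa\{1+J(\xi)\}}{\{\xi-S(\xi)\}^2}.\tag{3.9}$$

On $(0,x_0]$ the atom at $0$ gives $-G'\ge c$, and so $J\ge cS^2$. By (3.6), $0<J(w)\le C/w^2$ on $[w_0,0)$.

The number $s=S(w_0)=x_0+\Delta(x_0)$ is bounded, and $S(w)=s+O(1/W)$ on $[w_0,w_0/3]$. On this interval (3.9) gives

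$$\int\frac{(s-w)^2}{(x-w)^2}\,dP(x)=2\kappa+O(W^{-2}).$$

Let $R=(s-w_0)/2$. Subtracting the case $w=s-R$ from twice the case $w=s-2R$, we obtain

$$\int\chi\Big(\frac{x-s}R\Big)dP(x)=2\kappa+O(W^{-2}),\qquad\chi(\tau)=\frac2{(1+\tau/2)^2}-\frac1{(1+\tau)^2}.$$

Here $\chi(\tau)=1+O(\tau^2)$ near $0$, and $\chi\ge0$ both for $\tau\ge-2/5$ and for $\tau<-2$. There is no observation in $[w_0,0)$, since a pole would lie between it and $0$. So the integrand is non-negative, and it is $1+O(W^{-2})$ on the bounded interval in the hypothesis. Thus $1/(2n)\le CW^{-2}$, which is (3.8).

*Step 4: the second inequality in* (3.2). By (3.3), $J''(w_1)\ge cW^{-4}$. So (3.7) gives

$$\lambda^3u^2\le CW^4.\tag{3.10}$$

By (3.9), $G(x_0)\asymp1/W$ and $|G'(x_0)|\asymp\lambda/W^2$. There are three cases.

First suppose that there is an observation in $(x_0,x_*+2u]$. Then $|G'(x_0)|\ge1/(9nu^2)$, so

$$W^2\le Cn\lambda u^2.\tag{3.11}$$

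Next suppose that $t^+>x_*+u$. Then $t^-$ exists and $J\le C\lambda$ on $[x_1,x_*]$, so $|w_1-t^-|\le Cv$. By (3.7), the residue at $t^-$ is at most $Cv^4J''(w_1)\le C\lambda u^2$. The gap between observations which contains $t^-$ has length at least $W$, so (2.4) gives (3.11) again.

In both of these cases, cubing (3.11) and using (3.10) gives $u^4\ge cW^2n^{-3}\ge cn^{-3}$.

In the remaining case $t^+\le x_0+2u$, and $|G'|\le9|G'(x_0)|$ on $[x_0,t^+]$. Since $G(t^+)=0$, we get $G(x_0)\le18u|G'(x_0)|$, that is, $W\le C\lambda u$. By (3.10) and (3.8), $u\ge c/W\ge cn^{-1/2}$. This completes the proof of (3.2). □

### 3.6 *Proof of the upper bound in Theorem* 2.1

Suppose that there are samples $P_k$ of sizes $n_k$ with $K_k$ roots, where $K_k/b_{n_k}\to\infty$. In particular, $K_k/\log(2n_k)\to\infty$. Call a quantity *negligible* if it is $O(e^{-cK_k})$ for some $c>0$. Apply Proposition 3.3, and let $P$ be the limit. We pass to further subsequences without comment.

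In case (I), the roots in the compact set accumulate only at roots of $P$. Cover these limit points by finitely many discs, centred at roots of $P$, whose fivefold enlargements have closure in $U$. One of the discs contains $cK_k$ zeros of $\Delta_k$. Dividing out these zeros and using the maximum principle shows that $\Delta_k$ is negligible on that disc.

In case (II), $\Delta_k$ is negligible on the disc $B$ by Proposition 3.1(i). The upper half of $|z|<3$ lies in $U$, and by Proposition 3.1(ii) $P$ has an isolated atom of mass $\kappa$ near $0$.

In either case, let $U_0$ be the component of $U$ containing the disc. By (F1), $\Delta_k$ is negligible on compact subsets of $U_0$. So $\Delta\equiv0$ there, and Proposition 3.2 gives an arc in $U_0$ joining two atoms of mass $\kappa$.

Magnify about either atom by a fixed factor so large that $d(P)<\epsilon_0$. In these coordinates the upper half of $|z|<3$ lies in $U$ and meets the arc, so $B\subset U_0$. Proposition 3.1(ii) therefore applies. The observations near each of the two atoms form a cluster of negligible range, whose mass differs negligibly from $\kappa$. Since masses are multiples of $1/n_k$, the quantity $\|\kappa n_k\|/n_k$ is negligible. Hence

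$$K_k=O\big(\log(n_k/\|\kappa n_k\|)\big).\tag{3.12}$$

As $2\kappa<1$, there are observations outside the two clusters. Suppose that one of them stays bounded. Then a fixed interval has mass at least $2\kappa+1/(2n_k)$ for large $k$. Collapse one cluster as in Proposition 3.1(ii), and translate it to $0$. Proposition 3.4 gives $K_k=O(n_k^{3/8})$. Together with (3.12), this contradicts $K_k/b_{n_k}\to\infty$.

It remains to exclude the possibility that all the other observations tend to infinity. Apply a convergent sequence of affine maps so that the cluster means are $\pm1$. Locally uniformly off $\pm1$,

$$G_k(z)-\frac{2\kappa z}{z^2-1}=\sum_\pm\Big\{\frac{m_\pm-\kappa}{z\mp1}+\frac{v_\pm}{(z\mp1)^3}\Big\}-\alpha_1-\alpha_2z+o(v_++v_-+\alpha_2).$$

Here $m_\pm$ are the cluster masses and $v_\pm$ are the integrals of $(x\mp1)^2$ over the clusters, while $\alpha_j$ is the integral of $x^{-j}$ over the other observations.

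Let $\theta_k$ be the sum of the moduli of the six coefficients. Then $\theta_k\ge\alpha_2>0$ and $\theta_k\to0$. The right side, divided by $\theta_k$, converges to a non-zero linear combination $g$ of the same six functions. Since $S_k(z)\to1/z$, we find that locally uniformly off $\{0,\pm1\}$,

$$\Delta_k(z)/\theta_k\to\Delta_\infty(z)=\frac{(z-1/z)^2}{2\kappa}\{g(1/z)-z^2g(z)\}.$$

Suppose that $\Delta_\infty\equiv0$. Then $zg(z)$ is invariant under $z\mapsto1/z$. It vanishes at $0$, hence at $\infty$, so $g$ has no polynomial part. Invariance also forces any pole at $\pm1$ to have even order, whereas the possible orders are $1$ and $3$. This gives $g=0$, which is false. So $\Delta_\infty\not\equiv0$.

In case (I), Hurwitz's theorem now bounds the number of roots in the compact set, a contradiction. In case (II), return to the original coordinates. By the choice of $\epsilon_0$, the annulus $1\le|z|\le2$ avoids the two atoms and their midpoint. So $\Theta=O(\theta_k)$ in Proposition 3.1(i), which then gives $\Delta_\infty=0$ on $B$. This is again a contradiction. □

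## 4. The lower bound

We first construct distributions whose likelihood is constant along a curve. We then perturb them and replace them by samples.

### 4.1 *Distributions with a curve of roots*

The construction uses the Schwarz function of a rational image of the unit circle (Davis (1974)). Fassnacht *et al.* (2007) use Schwarz functions in the same way to describe Einstein rings. The choice of a cube-root edge is suggested by the behaviour of free convolutions with a semicircle law (Biane (1997)).

**PROPOSITION 4.1.** *There is a continuous family of probability measures*

$$P_q=\kappa(\delta_{-a_1}+\delta_{a_1})+p(\delta_{-a_2}+\delta_{a_2})+f(x)1_{\{|x|<a_0\}}dx,\qquad0<q<\sqrt\gamma,$$

*where $0<a_0<a_1<a_2$ and $p>0$ depend continuously on $q$, with the following properties. The mass $p$ is not constant. Locally uniformly in $q$, $f(x)\asymp(a_0^2-x^2)^{1/3}$. Each $P_q$ has an arc of roots, depending continuously on $q$, which joins $-a_1$ to $a_1$.*

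PROOF. Define

$$\phi(\zeta)=\zeta+\frac\gamma\zeta-\frac{\beta\zeta}{\zeta^2-q^2},\qquad\beta=\max_{q^2\le v\le\gamma}\frac{(\gamma-v)(v-q^2)^2}{v(v+q^2)}.$$

With $v=\zeta^2$, the numerator of $\phi'$ is $(v-\gamma)(v-q^2)^2+\beta v(v+q^2)$. This cubic has a double zero $\zeta_0^2\in(q^2,\gamma)$ and a simple zero $\zeta_1^2\in(0,q^2)$, where we take $\zeta_0,\zeta_1>0$. In particular, $\phi$ increases on $(q,\infty)$.

Put $a_0=\phi(\zeta_0)$. Since $\beta/(\zeta_0^2-q^2)<\gamma/\zeta_0^2$,

$$0<a_0<\phi(\sqrt\gamma)<2\sqrt\gamma<\phi(\zeta_1).$$

So all critical values of $\phi$ are real, and none lies in $(-a_0,a_0)$.

The branch $\psi$ of $\phi^{-1}$ with $\psi(z)\sim z$ at infinity therefore maps $\mathbb H$ holomorphically into $\mathbb H$, and extends continuously to $\mathbb R$. It maps $(a_0,\infty)$ analytically onto $(\zeta_0,\infty)$, and $\psi(z)-\zeta_0\sim c(z-a_0)^{1/3}$ at $a_0$. The corresponding statements hold at $-a_0$. The subset of $(-a_0,a_0)$ on which $\psi$ is real is open and closed, hence empty. Consequently

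$$\operatorname{Im}\psi(x)\asymp(a_0^2-x^2)^{1/3}\qquad(|x|<a_0).\tag{4.1}$$

The function

$$\Psi(\zeta)=\phi(1/\zeta)-\gamma\phi(\zeta)=\frac{1-\gamma^2}\zeta+\frac{\beta\zeta}{q^2\zeta^2-1}+\frac{\gamma\beta\zeta}{\zeta^2-q^2}$$

vanishes at infinity and has only real simple poles, with positive residues. So $F(z)=z-\Psi(\psi(z))/(2\kappa)$ maps $\mathbb H$ into itself, and $F(z)\sim z$ at infinity. By Nevanlinna's representation, $1/F$ is the transform $G$ of a probability measure $P_q$. For this measure,

$$S(z)=\phi(1/\psi(z)).$$

Since $\operatorname{Im}\phi>0$ on $\{\zeta\in\mathbb H:|\zeta|>\sqrt\gamma\}$, we have $\psi(\phi(\zeta))=\zeta$ there. Hence $\phi(e^{i\theta})$ is a root for every $0<\theta<\pi$.

For $\zeta=\psi(z)$,

$$2\kappa F(z)=\phi(\zeta)-\phi(1/\zeta)=\Big(\zeta-\frac1\zeta\Big)\Big\{2\kappa+\frac{\beta(1+q^2)}{(1-q^2\zeta^2)(1-q^2\zeta^{-2})}\Big\}.\tag{4.2}$$

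The zeros of the right side are $\pm1$, $\pm\zeta_2$ and $\pm1/\zeta_2$, where $\zeta_2>1/q$. Thus $F$ is finite and non-zero on $[-a_0,a_0]$, and Stieltjes inversion with (4.1) gives the density $f$.

Outside this interval $P_q$ has only the atoms $\pm a_1=\pm\phi(1)$ and $\pm a_2=\pm\phi(\zeta_2)$. Their masses are $2\kappa/(1-S')$, where

$$S'=-\frac{\phi'(1/\zeta)}{\zeta^2\phi'(\zeta)}.$$

At $\zeta=1$ the mass is $\kappa$. As $q\uparrow\sqrt\gamma$ we have $\beta\to0$, and (4.2) gives $q^2-\zeta_2^{-2}=O(\beta)$. So $\phi'(1/\zeta_2)\to\infty$ while $\zeta_2^2\phi'(\zeta_2)$ stays bounded. Hence $p\to0$, and $p$ is not constant. □

### 4.2 *Proof of the lower bound in Theorem* 2.1

We use the following case of Theorem 1.1 of Gilboa and Peled (2017), which builds on Kane (2015). Let a probability density on $[-1,1]$ lie between two positive multiples of $(1-x^2)^{1/3}$. There is a constant $C$, depending only on these multiples, such that for every $D\ge1$ and every integer $n'\ge CD^{8/3}$, some $n'$ equally weighted points of $[-1,1]$ reproduce its first $D$ moments.

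Fix a compact interval of values of $q$ on which $p$ is not constant. For large $n$, choose $q$ in this interval so that $pn$ is an integer. All constants below are uniform in $q$. Let $K=\lfloor c_0b_n\rfloor$ with $c_0$ small, and note that $K\to\infty$.

With $T_K$ the Chebyshev polynomial, put

$$h(x)=\frac{T_K(x/a_0)-T_{K+2}(x/a_0)}{\pi(a_0^2-x^2)^{1/2}}\qquad(|x|<a_0).$$

Then $\int h=0$, $\int|h|\le2$ and $|h(x)|\le CK(a_0^2-x^2)^{1/2}$. Write $z=a_0(\omega+1/\omega)/2$ with $|\omega|>1$. The Chebyshev expansion of the logarithm gives

$$Y(z):=-\int\log|z-x|\,h(x)\,dx=\operatorname{Re}\Big\{\omega^{-K}\Big(\frac1K-\frac{\omega^{-2}}{K+2}\Big)\Big\}.$$

Let $\Gamma$ be a compact part of the arc of roots along which $\arg\omega$ passes from $\pi/4$ to $3\pi/4$. The factor in parentheses has positive real part. So the argument of the expression in braces changes by at least $K\pi/2-\pi$ along $\Gamma$. There are therefore at least $K/2-2$ successive points of $\Gamma$ at which $Y$ alternates in sign and $|Y|\ge e^{-C_1K}$, for a constant $C_1>0$. Put $\eta=e^{-2C_1K}$. For large $K$, $f+\eta h\asymp f$.

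Form a sample as follows. Let $j$ be an integer nearest to $\kappa n$. Place $j$ observations at each of $\pm a_1$, and $pn$ observations at each of $\pm a_2$. Place the remaining $n'\asymp n$ observations in $[-a_0,a_0]$ so as to reproduce the first $C_2K$ moments of the normalised density $f+\eta h$, where $C_2$ is a large integer. This is possible if $c_0$ is small, because $K\le c_0n^{3/8}$.

For $z$ in a fixed compact neighbourhood of $\Gamma$ in $\mathbb H$, the function $x\mapsto\log|z-x|$ extends analytically to a fixed neighbourhood of $[-a_0,a_0]$. It is therefore within $Ce^{-cC_2K}$ of a polynomial of degree $C_2K$. Choose $C_2$ so that this error is $O(\eta^2)$. The errors in the masses are $O(\|\kappa n\|/n)$, which is also $O(\eta^2)$ if $4C_1c_0\le1$. So on this neighbourhood the functions $\ell$ of the sample and of $P_q$ satisfy

$$\ell_n=\ell_q+\eta Y+O(\eta^2).\tag{4.3}$$

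The arc $\Gamma$ is a graph $z(\mu)=\mu+iy(\mu)$, on which $\ell_q$ has a constant value $\ell_0$. On vertical lines $\ell_q$ has negative second derivative in $\log y$. So for a small fixed $\delta$,

$$\ell_q\le\ell_0-c\{y-y(\mu)\}^2\qquad\text{when }|y-y(\mu)|\le\delta.$$

Both $Y$ and its gradient are bounded there. By (4.3),

$$\max_{|y-y(\mu)|\le\delta}\ell_n(\mu+iy)=\ell_0+\eta Y(z(\mu))+O(\eta^2),$$

and $\ell_n<\ell_0$ when $|y-y(\mu)|=\delta$.

At the points selected above, this maximum is alternately above and below $\ell_0$. Consider the part of the strip $|y-y(\mu)|\le\delta$ between two successive low points. On its boundary $\ell_n<\ell_0$, and somewhere inside $\ell_n>\ell_0$. So it contains a local maximum. This gives at least $K/4-3$ local maxima. The strict inequalities persist under small changes of the observations, which proves the last assertion of the theorem. □

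## 5. Random samples

PROOF OF THEOREM 2.2. Let $P_k$ be any samples which converge weakly to $P$. Their roots stay in a compact subset of $\mathbb H$ for large $k$. Indeed, if roots $z_k$ tended to a real point, then $y_kG_k(z_k)\to0$ because $P$ has no atoms. If $z_k\to\infty$, tightness gives $y_kG_k(z_k)-y_k/z_k\to0$. Both contradict (2.1), the latter because $y/z$ can approach $-i\kappa$ only if $\kappa$ is $0$ or $1$.

If the number of roots were unbounded, Hurwitz's theorem would give $\Delta\equiv0$ near a root of $P$. Then $P$ would have atoms, by Proposition 3.2. So there is a $K_0$ such that every sample in some weak neighbourhood of $P$ has at most $K_0$ roots. By the Dvoretzky–Kiefer–Wolfowitz inequality, the event that the empirical distribution lies outside this neighbourhood has ESP. Since there are never more than $n^2$ roots, their expected number is bounded.

Now let $P$ be symmetric and unimodal about $0$. It is then a mixture of uniform distributions on intervals $[-a,a]$, for each of which

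$$\operatorname{Re}G(z)=\frac1{2a}\log\frac{|z+a|}{|z-a|}.$$

This has the sign of $\mu$, and its derivative in $\mu$ at $\mu=0$ is $1/(a^2+y^2)>0$. So every root of $P$ has $\mu=0$, and by (2.2) there is exactly one.

At this root the score $(-\operatorname{Re}G,\ \kappa/y+\operatorname{Im}G)$ has a diagonal, negative definite Jacobian. The scores of $P_k$ converge to it locally uniformly, together with their derivatives. Hence $P_k$ eventually has exactly one root, and that root is a local maximum. The same therefore holds for all samples in a weak neighbourhood of $P$, and the remaining assertions follow as before. □
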